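# Condensation in the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A simple contingent schedule rewards a response with a probability $u(t)$ that depends only on the time $t$ since the previous response (the "interresponse time", or IRT). On a DRL schedule, for instance, $u$ is zero below a threshold and a constant $r$ above it. Norman (1964, 1966) proposed a model in which each response changes the subject's IRT distribution by a linear operator, with step $\theta_1$ after reward and $\theta_0$ otherwise.¹

His formula for the asymptotic IRT distribution is the sum of two Neumann series. The first is explicit once the overall probability $p$ of reinforcement is known. The second, $\mathcal E$, is generated by an unknown covariance. He proved convergence under a restriction on the parameters (his Theorem 5) and bounded $\mathcal E$ under the same restriction (his Theorem 6). He then proposed to discard $\mathcal E$ and find $p$ by normalizing the first series. He expected this to work on most schedules, though he had doubts about DRL, with or without a limited hold.

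We determine how far this program can be carried. The nondegeneracy assumption (A) of Chapter I is in force throughout. "Slow learning" means that $\theta_1\to0$ with $\theta_0/\theta_1$ and all other data fixed.

1. For an arbitrary schedule and reinforcement kernel, an explicit criterion makes the model either *regular* or *condensed*. Under slow learning the covariance vanishes in both cases, but Norman's prescription gives the correct limit exactly in the regular case. In the condensed case no $p$ normalizes the first series, and at the true $p$ it has infinite mass for **every** learning rate (Theorems 1 and 2).

2. Suppose the kernel multiplies the rewarded IRT by a factor of mean one with a bounded density, compactly supported in $(0,\infty)$. Then DRL with a limited hold is always regular. Sufficiently lean DRL and random-interval schedules are condensed whenever an explicit inequality among the parameters holds, and then the series for $\mathcal E$ diverges to $-\infty$ (Theorem 3). Consequently the constant in Norman's Theorem 5 is best possible. Divergence occurs at the values he fitted to his own pigeon, for any operant-level mean up to 101 seconds.

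3. On these condensed schedules the mean IRT tends to infinity under slow learning, and for DRL we identify the missing mass as a distribution with a power-law tail (Theorem 4). The distance from $p$ to its limit is asymptotic to an explicit multiple of $1/\log^2\theta_1$ (Theorem 5).

The failure of normalization is of the kind found by Kingman (1978) in a deterministic model of selection and mutation, and it corresponds to $R$-transience in the sense of Vere-Jones (1967). Kingman's missing mass forms an atom, whereas the one in Theorem 4 is a minimal quasi-stationary distribution. Tough (2023) proved that such a distribution is selected by the Fleming–Viot process with constant drift. Reinforced processes with decreasing steps have been studied by Benaïm, Cloez, and Panloup (2018), Mailler and Villemonais (2020), and Benaïm, Berah, and Germain (2026).

The inverse square logarithm, and the sine profile behind it, are due to Brunet and Derrida (1997). Such laws were proved for front speeds by Bérard and Gouéré (2010) and by Mueller, Mytnik, and Quastel (2011). Brunet and Derrida (2026) derive one for a deterministic cut-off approximation to the Fleming–Viot process. None of these results applies to Norman's process, and I know of no earlier divergence theorem for his series.

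## CHAPTER I

### Assumptions of the Model; Normalization of the Neumann Series

Measures are on $(0,\infty)$. We write $\mu(f)=\int f\,d\mu$, and $\|\mu\|$ for the total mass of $|\mu|$. The letters $c,C$ denote positive constants that do not depend on the learning rate unless it has been fixed.

The data are a measurable schedule $0\le u\le1$, a Markov kernel $L$, the "operant level" and "full-throttle" distributions $F_0$ and $F_1$, and numbers $\alpha,\xi,\theta\in(0,1)$. We put $\theta_1=\theta$ and $\theta_0=\xi\theta$, and assume

**(A)** $F_0$ and $F_1$ have finite means and almost everywhere positive densities, and $u$ is neither almost everywhere $0$ nor almost everywhere $1$.

Norman's exponential and gamma distributions qualify. Let
$$K_0f=F_0(f),\qquad K_1f=(1-\alpha)F_1(f)+\alpha Lf .$$
A subject in state $J_n$ emits an IRT $t_n$ with distribution $J_n$. It is reinforced ($k_n=1$) with probability $u(t_n)$, and otherwise $k_n=0$. Its new state is given by
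$$J_{n+1}(f)=(1-\theta_{k_n})J_n(f)+\theta_{k_n}K_{k_n}f(t_n).$$

By Norman's Theorem 3, as corrected in his errata, $EJ_n$ converges in norm to a distribution $I$ that does not depend on $J_1$.² We may therefore take $J_1=F_0$. Induction then gives
$$J_n(f)\ge m(f):=(1-\alpha)\min\{F_0(f),F_1(f)\}\qquad(f\ge0).\tag{1}$$

Define
$$Qf=\alpha uLf,\qquad Af=\xi(1-u)K_0f+uK_1f,\qquad a=A1=\xi+(1-\xi)u .$$
Thus $A\ge Q$. If $J'$ is the successor of the state $J$, then
$$E[J'(f)-J(f)\mid J]=\theta\,[J(Af)-J(a)J(f)].\tag{2}$$
Put $p=I(u)$ and $\lambda=I(a)=\xi+(1-\xi)p$. By (1), $\lambda>\xi$. For a trial value $z\in(\xi,1]$ of $\lambda$, set
$$p_z=\frac{z-\xi}{1-\xi},\qquad B_z=\xi(1-p_z)F_0+(1-\alpha)p_zF_1 .$$
Passing to the limit in (2) gives Norman's equation
$$\lambda I=B_\lambda+IQ+\Gamma,\qquad \Gamma(f)=-\lim_n\operatorname{cov}\big(J_n(a),J_n(f)\big).\tag{3}$$
Iteration gives
$$\sum_{j<n}\lambda^{-j-1}(B_\lambda+\Gamma)Q^j=I-\lambda^{-n}IQ^n .\tag{4}$$
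His Theorem 5 says that if
$$\alpha\sup u<\lambda,\tag{5}$$
then $I=N_\lambda+\mathcal E$, where
$$N_z=\sum_{j\ge0}z^{-j-1}B_zQ^j,\qquad \mathcal E=\sum_{j\ge0}\lambda^{-j-1}\Gamma Q^j .$$
His prescription is to replace $I$ by $N_z$, with $z$ chosen so that $N_z(1)=1$.

To see when this is possible, put $H_z=\sum_{j\ge0}z^{-j-1}Q^ju$ and
$$q(z)=\frac{N_z(u)}{p_z}=\xi\frac{1-p_z}{p_z}F_0(H_z)+(1-\alpha)F_1(H_z).\tag{6}$$
Since $zN_z=B_z+N_zQ$ and $B_z(1)=z-\alpha p_z$, we have
$$1-N_z(1)=\frac{\alpha p_z}{z}\,\big(1-q(z)\big).\tag{7}$$

The function $q$ is nonincreasing and, by monotone convergence, right continuous. Its restriction to the interval where it is finite is continuous and strictly decreasing. Also $q(\xi+)=\infty$, and $q(1)\le1$ because $H_1\le1/(1-\alpha)$. We can thus define
$$\Lambda=\min\{z:q(z)\le1\},\qquad d=1-N_\Lambda(1).$$

We call the model **regular** if $q(\Lambda)=1$. Then $d=0$, and $\Lambda$ is the unique normalizing value. We call it **condensed** if $q(\Lambda)<1$. Then $d>0$, and continuity forces $q(z)=\infty$ for every $z\in(\xi,\Lambda)$. The classification does not involve $\theta$.

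## CHAPTER II

### An Upper Bound for the Probability of Reinforcement

We will follow $\log J_n(f)$ for functions $f$ that are nearly eigenfunctions of $A$.

**Lemma 1.** *(a) There is a function $h=H_\Lambda+c$, with $c>0$ and $F_0(h)<\infty$, such that*
$$Ah=\Lambda h-\delta,\qquad \delta=p_\Lambda(1-q(\Lambda)).$$
*(b) For $\xi<z<\Lambda$ there is a bounded $g$ with $\inf g>0$ and $Ag\ge zg$.*

*Proof.* Let $H\ge0$ have finite positive integrals under $F_0$ and $F_1$, and put $g=H+\xi F_0(H)/((1-\xi)p_z)$. Since $a-z=(1-\xi)(u-p_z)$,
$$Ag-zg=QH-zH+u\Big[\xi\frac{1-p_z}{p_z}F_0(H)+(1-\alpha)F_1(H)\Big].$$
For (b), take a partial sum $H$ of $H_z$ long enough to make the bracket at least $1$. Every partial sum satisfies $QH-zH\ge-u$.

For (a), take $z=\Lambda$ and $H=H_\Lambda$. Then $Ag+(1-q(\Lambda))u=\Lambda g$, an identity that also holds wherever $H_\Lambda$ is infinite. Now put $h=g+(1-q(\Lambda))/(1-\xi)$. Q.E.D.

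For a bounded function $\Phi$ of the state, let $\langle\Phi\rangle$ be the limit of $n^{-1}\sum_{j\le n}E\Phi(J_j)$ along a fixed free ultrafilter. This average is positive and linear, and $\langle J(f)\rangle=I(f)$ for bounded $f$. The expected increment of a bounded function of the state has average zero.

For $f\ge0$ write $J'(f)=(1+y)J(f)$, where
$$y=\theta_k\big(K_kf(t)/J(f)-1\big)\ge-\theta .$$
Let $\psi(y)=y-\log(1+y)\ge0$, and put
$$R_f=J(Af)/J(f),\qquad V_f=\theta^{-1}E[\psi(y)\mid J].$$
By (2),
$$E[\log J'(f)-\log J(f)\mid J]=\theta\,[R_f-V_f-J(a)].\tag{8}$$

**Lemma 2.** *(a) Suppose that $\inf f>0$, $F_0(f)<\infty$ and $Af\le Cf$. If $R_f-V_f\le\Phi$ with $\Phi$ bounded, then $\lambda\le\langle\Phi\rangle$.*

*(b) Suppose that $f\ge0$ is bounded, $m(f)>0$ and $\theta\le\frac12$. With $\eta=\theta\sup f/m(f)$,*
$$(1-\eta)\langle R_f\rangle\le\lambda+\theta .$$

*Proof.* In (a), $EJ_n(f)$ is finite by induction, and $\log J_n(f)$ is bounded below. Take expectations in (8), sum over $n$ steps, and divide by $n$.

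In (b), $\log J_n(f)$ is bounded by (1), so $\langle R_f-V_f\rangle=\lambda$. With $X=K_kf(t)/J(f)$ we have
$$\psi(y)\le y^2\le\theta_k^2X^2+\theta^2\le\eta\theta_kX+\theta^2 .$$
Since $E[\theta_kX\mid J]=\theta R_f$, this gives $V_f\le\eta R_f+\theta$. Q.E.D.

**Theorem 1.** *Under (A), $\lambda\le\Lambda$ for every $\theta\in(0,1)$. If the model is condensed, then*
$$\lambda\le\Lambda-c\theta\qquad\text{and}\qquad N_\lambda(1)=\infty$$
*for every $\theta\in(0,1)$, and the equation $N_z(1)=1$ has no solution.*

*Proof.* We have $R_h=\Lambda-\delta/J(h)\le\Lambda$, so Lemma 2(a) gives the first assertion.

In the condensed case $\delta>0$. If $J(h)\le2F_0(h)$, then $R_h\le\Lambda-\delta/(2F_0(h))$. Otherwise a nonreinforced response gives $y\le-\xi\theta/2$, and hence $\psi(y)\ge\xi^2\theta^2/8$. Such a response has probability at least $m(1-u)>0$.

In either event $R_h-V_h\le\Lambda-c\theta$, so $\lambda\le\Lambda-c\theta$. The remaining assertions follow from (7), since $q$ is infinite below $\Lambda$ and less than $1$ elsewhere. Q.E.D.

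## CHAPTER III

### The Asymptotic IRT Distribution for Small $\theta$

It might be thought that Theorem 1 reflects a large covariance. In fact the covariance always tends to zero, and the trouble lies in summing its iterates.

**Theorem 2.** *Under (A), as $\theta\to0$ with the other data fixed,*
$$\lambda\to\Lambda,\qquad\|\Gamma\|\to0,\qquad\|(N_\Lambda-I)^+\|\to0,\qquad\|I-N_\Lambda\|\to d .$$
*In particular, $I\to N_\Lambda$ in norm if and only if the model is regular.*

*Proof.* Let $R_j=J(A^{j+1}1)/J(A^j1)$. Since $\xi\le A1\le1$, we have $\xi\le R_j\le1$. One step multiplies $J(A^j1)$ by $1+y_j$, where $y_j=O_j(\theta)$ and $E[y_j\mid J]=\theta(R_j-J(a))$. The expected increment of $1/R_j$ is therefore
$$\theta\,(1-R_{j+1}/R_j)+O_j(\theta^2).$$
Its average is zero, so $\langle R_{j+1}/R_j\rangle=1+O_j(\theta)$. As $\log s\le s-1$,
$$\langle\log R_{j+1}\rangle\le\langle\log R_j\rangle+O_j(\theta).$$
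Now $R_0=J(a)$ and $R_0\cdots R_{n-1}=J(A^n1)$. Hence
$$\langle\log J(a)\rangle\ge n^{-1}\langle\log J(A^n1)\rangle-O_n(\theta).$$
For $\xi<z<\Lambda$, Lemma 1(b) gives $A^n1\ge z^n\inf g/\sup g$. Letting $\theta\to0$, $n\to\infty$ and $z\uparrow\Lambda$, in that order, we obtain
$$\liminf_{\theta\to0}\langle\log J(a)\rangle\ge\log\Lambda .$$

On $(0,1]$ we have $\log s\le\log\Lambda+(s-\Lambda)/\Lambda-(s-\Lambda)^2/2$. Since $\langle J(a)\rangle=\lambda\le\Lambda$, it follows that $\langle(J(a)-\Lambda)^2\rangle\to0$. Thus $\lambda\to\Lambda$, and
$$\|\Gamma\|\le\langle|J(a)-\lambda|\rangle\to0 .$$

Finally, $I$ dominates the left side of (4). For fixed $n$, that side tends in norm to the $n$th partial sum of the finite measure $N_\Lambda$. Hence $\|(N_\Lambda-I)^+\|\to0$, and $\|I-N_\Lambda\|=d+2\|(N_\Lambda-I)^+\|\to d$. Q.E.D.

## CHAPTER IV

### Schedules That Produce Condensation; the Form of the Condensate

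We now adopt the scale kernel that Norman uses in his applications.

**(B)** $Lf(t)=Ef(tZ)$, where $Z$ has mean $1$ and a bounded density vanishing outside $[e^{-b},e^b]$.

The function $\varphi(\gamma)=EZ^\gamma$ is strictly convex, with $\varphi(0)=\varphi(1)=1$. It takes its minimum $\rho<1$ at a point $\kappa\in(0,1)$.

We often use the coordinate $x=\log t$, and put $Y=\log Z$. Let $\tilde E$ denote expectation after weighting the law of $Y$ by $e^{\kappa Y}/\rho$. Then $\tilde EY=0$, and we write $\sigma^2=\tilde EY^2$.

The main class of schedules is the following.

**(C)** For some $r>0$ we have $u(t)\le\min(r,Ct)$, and $u(t)\to r$ as $t\to\infty$.

It contains the DRL schedules $u=r1_{[\tau,\infty)}$ and the random-interval schedules $u=1-e^{-t/\tau}$. Put
$$\lambda_*=\alpha r\rho .$$
Under (B) and (C) we construct two comparison functions.

First, $\operatorname{Im}\varphi(\gamma+i\omega)/\omega$ is smooth, is even in $\omega$, and equals $\varphi'(\gamma)$ at $\omega=0$. For small $\omega$ the implicit function theorem gives a real $\gamma_\omega=\kappa+O(\omega^2)$ such that
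$$\rho_\omega:=\varphi(\gamma_\omega+i\omega)=\rho\big(1-\tfrac12\sigma^2\omega^2+O(\omega^3)\big)$$
is real. Then $e^{\gamma_\omega(x-x_0)}\sin\omega(x-x_0)$ is an eigenfunction of $L$ with eigenvalue $\rho_\omega$. Let $f$ equal this function on $[x_0,x_0+\pi/\omega]$ and zero elsewhere. If $\pi/\omega\ge b$, the discarded values within distance $b$ of the interval are nonpositive. Thus
$$Qf\ge\alpha\rho_\omega\Big(\inf_{x\ge x_0}u\Big)f .\tag{9}$$
Taking $\omega$ small and $x_0$ large, we obtain for each $0<z<\lambda_*$ a nonzero continuous $f$ of compact support with
$$0\le f\le Cu,\qquad Qf\ge zf .\tag{10}$$

Second, choose $t_0$ so that $u\le r/4$ on $(0,t_0e^b]$, and let $w=2t^\kappa-\min(t,t_0)^\kappa$. For $t>t_0e^b$ we have $Lw=\rho w-(1-\rho)t_0^\kappa$. For $t\le t_0e^b$ we have $Qw\le\frac12\lambda_*t^\kappa\le\lambda_*w-\frac12\lambda_*t^\kappa$. Since $u\le\min(1,Ct^\kappa)$, the two cases give
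$$Qw+cu\le\lambda_*w .\tag{11}$$
Iteration yields
$$H_{\lambda_*}\le w/c\le Ct^\kappa .\tag{12}$$

**Theorem 3.** *Assume (A) and (B).*

*(a) If $u$ vanishes outside a compact subinterval of $(0,\infty)$, as for DRL with a limited hold, the model is regular.*

*(b) Under (C), the model is condensed if and only if $\lambda_*>\xi$ and $q(\lambda_*)<1$, and then $\Lambda=\lambda_*$. If $\lambda_*>\xi$, the schedule $u(t/\tau)$ gives a condensed model for all large $\tau$.*

*(c) Suppose that (C) holds and the model is condensed. Let $\theta\in(0,1)$, and let $t$ satisfy $\inf_{s>t}u(s)>0$. Then the series for $N_\lambda(0,t]$ diverges to $+\infty$, the series for $\mathcal E(0,t]$ diverges to $-\infty$, and their termwise sum also diverges.*

Part (c) covers all $t\ge\tau$ on a DRL schedule and all $t>0$ on a random-interval schedule.

*Proof.* (a) On $L^2$ of the interval, $Q$ has a bounded kernel. It is thus compact and maps $L^2$ boundedly into $L^\infty$. So $q(z)$ is finite whenever $z$ exceeds its spectral radius $z_0$, and condensation would require $z_0\ge\Lambda>0$.

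By the Krein–Rutman theorem, a positive compact operator on $L^2$ with positive spectral radius has a nonnegative eigenfunction $f$ for that radius. Here $f=\alpha uLf/z_0\le Cu$. Thus $Q^ju\ge cz_0^jf$ and $q(\Lambda)=\infty$, a contradiction.

(b) By (10), $Q^ju\ge cz^jf$, so $q(z)=\infty$ for $z<\lambda_*$. By (12), $q(z)<\infty$ for $z\ge\lambda_*$. This gives the criterion. Since $L$ commutes with dilations, replacing $u(t)$ by $u(t/\tau)$ replaces $H_{\lambda_*}(t)$ by $H_{\lambda_*}(t/\tau)$. Then (12) gives $q(\lambda_*)=O(\tau^{-\kappa})$.

(c) By Theorem 1 we may choose $z\in(\lambda,\lambda_*)$, and $f$ as in (10). From any point of the support of $f$, a bounded number of downward steps reaches $(0,t]$ with probability bounded below. Until then $u$ is bounded below. Hence $\sum_{j\le n_0}Q^j1_{(0,t]}\ge cf$ for some $n_0$.

Both $\mu=B_\lambda$ and $\mu=I$ satisfy $\mu(f)>0$, so
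$$\sum_{j\le n_0}\mu Q^{n+j}(0,t]\ge cz^n .$$
Thus $\lambda^{-n}\mu Q^n(0,t]$ is unbounded. The choice $\mu=B_\lambda$ gives the first assertion. The second follows because the left side of (4) is at most $I$. The choice $\mu=I$ in (4) gives the third. Q.E.D.

Next we locate the mass $d$ that is missing from $N_\Lambda$. Let $U$ be the renewal function of the ascending ladder heights of the walk with steps $Y$ under $\tilde E$. The renewal theorem gives $U(x)\sim cx$.

**Theorem 4.** *Suppose that (A), (B) and (C) hold and the model is condensed. As $\theta\to0$, $\int t^\kappa dI\to\infty$, and hence the mean IRT tends to infinity. On a DRL schedule with threshold $\tau$,*
$$\|I-N_\Lambda-D\|\to0,$$
*where $D$ is the unique nonnegative measure of mass $d$ with $DQ=\Lambda D$. For $t>\tau$ its density is proportional to*
$$t^{-1-\kappa}\,U\big(\log(t/\tau)\big).$$

*Proof.* Fix $z\in(\Lambda,\alpha r)$. For large $T$, the function $f=\min(1,(x-T)^+/T)$ satisfies $Qf\ge zf-b/T$. By (3) and Theorem 2,
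$$\limsup_{\theta\to0}I(x\ge2T)\le\frac{b}{T(z-\Lambda)} .$$
Together with $u\le Ce^x$, this makes the measures $u\,dI$ tight on the $x$-axis along any sequence $\theta\to0$.

Convolution with a fixed integrable density turns weak convergence into norm convergence. So $IQ$, and by (3) also $I$, converges in norm along a subsequence. By (3) and Theorem 2, the limit of $I$ is $N_\Lambda+D$, where $D\ge0$ has mass $d$ and $DQ=\Lambda D$.

If $D(w)$ were finite, (11) would give $D(u)=0$ and hence $D=0$. Thus $\int t^\kappa dD=\infty$ for every such limit. The first assertion follows by lower semicontinuity.

It remains to identify $D$ for DRL, and we choose units so that $\tau=1$. The equation $DQ=\Lambda D$ shows that $D$ has a bounded density in $x$. Write it as $e^{-\kappa x}v(x)$ for $x>0$, and put $v=0$ for $x\le0$. Then
$$v(x)=\tilde Ev(x-Y)\qquad(x>0).$$

For the centered walk with steps $-Y$, let $P$, $P_+$ and $P_-$ average a function over translation by one step, by the first ascending ladder height, and by the first descending ladder height, respectively. The Wiener–Hopf factorization (Feller, 1971, XII.3) is $1-P=(1-P_+)(1-P_-)$.

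Put $v_0=(1-P_-)v$. Optional stopping at the first descending ladder epoch and Fatou's lemma give $v_0\ge0$. The factorization gives $v_0=P_+v_0$ on $(0,\infty)$. By Lau and Rao (1982), a nonnegative locally integrable function on the half-line that is invariant under averaging by an absolutely continuous probability law of positive translations is almost everywhere constant.

Since $v_0=0$ on $(-\infty,0]$ and $P_-^nv\to0$, we conclude that $v=\sum_nP_-^nv_0$ is a multiple of $U$ almost everywhere. The equation $DQ=\Lambda D$ determines $D$ on $x\le0$, and its mass determines the multiple. Q.E.D.

## CHAPTER V

### The Rate of Convergence in the Condensed Case

The condensate gives weight roughly $e^{-\kappa x}$ to the region beyond $x$, while one reinforcement moves mass of order $\theta$. Individual responses should therefore begin to matter near $x=\kappa^{-1}\log(1/\theta)$. The next theorem confirms this.

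**Theorem 5.** *Suppose that (A), (B) and (C) hold, the model is condensed, and $r-u(t)=o(1/\log^2t)$ as $t\to\infty$. Then, as $\theta\to0$,*
$$p_\Lambda-p\sim\frac{\pi^2\kappa^2\sigma^2\,\alpha r\rho}{2(1-\xi)\log^2\theta}.$$

Thus the norm distance from $I$ to any of its limit points is at least $c/\log^2\theta$ for small $\theta$. No error bound by a power of $\theta$ is possible, even after the condensate has been added to the series.

*Proof.* Recall that $\Lambda=\alpha r\rho$ and $\Lambda-\lambda=(1-\xi)(p_\Lambda-p)$.

**(i) A lower bound for $\lambda$.** Fix $\kappa'>\kappa$ and a small $\epsilon>0$. Put $\ell=\log(1/\theta)/\kappa'$ and $n=\lfloor\epsilon\ell\rfloor$. Choose $b_0>0$ with $\Pr(Y\ge b_0)>0$. Let $f$ be the function in (9) with $\omega=\pi/\ell$ and $x_0=nb_0$, and put $g=Q^nf$.

Then $\sup g\le Ce^{\kappa\ell}$. By (9) and the hypothesis on $u$,
$$Ag\ge\Big[\Lambda\Big(1-\frac{\pi^2\sigma^2}{2\ell^2}\Big)-o(\ell^{-2})\Big]g .$$

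Choose $x_1\ge1$ such that $u\ge r/2$ for $x\ge x_1$. From $[x_1,x_1+1]$, any $n$ steps of sizes in $[b_0,b]$ end in $[x_0+1,x_0+\ell/2]$, provided $\epsilon$ is small and $\ell$ is large. There $f\ge1/\ell$. Hence $m(g)\ge c\ell^{-1}e^{-C\epsilon\ell}$, with $C$ independent of $\epsilon$.

If $C\epsilon<\kappa'-\kappa$, the number $\eta$ in Lemma 2(b) for $g$ is exponentially small in $\ell$. That lemma, followed by $\kappa'\downarrow\kappa$, gives
$$\limsup_{\theta\to0}\,(\Lambda-\lambda)\log^2\theta\le\tfrac12\Lambda\pi^2\kappa^2\sigma^2 .\tag{13}$$

**(ii) The mass far to the right.** For the rest of the proof fix $\gamma\in(0,\kappa)$, and put $\ell=\log(1/\theta)/\gamma$ and $W=J(x>\ell)/\theta$. We claim that
$$\lim_{T\to\infty}\limsup_{\theta\to0}\langle1_{\{W>T\}}\rangle=0 .\tag{14}$$

Let $g=(e^{-\beta x}+e^{-\beta\ell})^{-\gamma/\beta}$. Then
$$g\le\min(e^{\gamma x},1/\theta),\qquad g\ge2^{-\gamma/\beta}/\theta\quad\text{for }x>\ell .$$
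Also $0<(\log g)'<\gamma$ and $|(\log g)''|\le\beta$. Since $\varphi$ decreases on $[0,\kappa]$, Taylor's formula gives $Lg\ge\varphi(\gamma)e^{-\beta b^2}g$. Fix $\beta>0$ so small that this coefficient exceeds $\rho$. As $u\to r$, there are $z_1>\Lambda$ and $C_0$, independent of $\theta$, such that
$$Ag\ge z_1g-C_0 .$$

Given $0<\epsilon<\min(\Lambda,\frac14)$, take $f$ from (10) with $z=\Lambda-\epsilon$, scaled so that $m(f)\ge(1+C_0)/\epsilon$. Then
$$R_{f+g}\ge\Lambda-2\epsilon+(z_1-\Lambda)\frac{J(g)}{J(f+g)} .$$
For small $\theta$, Lemma 2(b) applies to $f+g$ with $\eta\le2\epsilon$. Since $\lambda\le\Lambda$, it gives $\langle R_{f+g}\rangle\le\Lambda+4\epsilon+2\theta$. Therefore
$$\limsup_{\theta\to0}\Big\langle\frac{J(g)}{J(f+g)}\Big\rangle\le\frac{6\epsilon}{z_1-\Lambda}.$$
The ratio on the left is at least $\frac12$ when $W>2^{\gamma/\beta}\sup f$. This proves (14).

**(iii) A comparison function.** Fix $0<\omega_1<\omega_0<\pi$. Choose a smooth $\Psi$ on $[0,\infty)$ that equals $\sin\omega_0s$ on $[0,s_0]$ for some $s_0>1$, is positive for $s>0$, and is eventually constant. Put
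$$\chi(x)=\ell\,\Psi\big((x+b)/\ell\big),\qquad v=e^{\kappa x}\chi(x)1_{\{x>0\}} .$$

We have $v\le Ce^x$ uniformly in $\ell$. So $F_0(v)$, $F_1(v)$ and the values of $Lv$ on $x\le0$ are bounded. For $x>0$ we have $Qv\le\Lambda e^{\kappa x}\tilde E\chi(x+Y)$. Since $\tilde EY=0$ and $|\chi'''|\le C\ell^{-2}$,
$$Av\le C_1+\Lambda e^{\kappa x}\big(\chi+\tfrac12\sigma^2\chi''+C\ell^{-2}\big)1_{\{x>0\}} .$$

Condensation lets us absorb the constant $C_1$. With $h$ and $\delta>0$ from Lemma 1, set
$$f=v+\frac{C_1+1}{\delta}\,h,\qquad z=\Lambda\Big(1-\frac{\sigma^2\omega_1^2}{2\ell^2}\Big).$$
By (12), $h\le C(1+e^{\kappa x})$. Consequently
$$Af-zf\le-1+C\ell^{-2}(1+e^{\kappa x})+\tfrac12\Lambda\sigma^2e^{\kappa x}\big(\chi''+\omega_1^2\ell^{-2}\chi\big)1_{\{x>0\}} .$$

Take $\ell$ large. The right side is negative for $x\le0$. For $0<x\le\ell$ we have $\chi''=-\omega_0^2\ell^{-2}\chi$ and $\chi\ge cx$, so the right side is at most
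$$-1+\ell^{-2}\big[C+e^{\kappa x}(C-cx)\big]<0 .$$
For $x>\ell-b$, $f$ lies between two constant multiples of $\ell e^{\kappa x}$, and $|\chi''|\le C/\ell$. We conclude that
$$Af\le zf+C_2\ell^{-2}f1_{\{x>\ell\}},\qquad K_1f\ge c_1f\ \text{ on }x>\ell .\tag{15}$$

**(iv) An upper bound for $\lambda$.** Let $S=J(f1_{\{x>\ell\}})/J(f)\le1$. By (15), $R_f\le z+C_2\ell^{-2}S$.

Fix $\epsilon,T>0$, and suppose that $S>\epsilon$ and $W\le T$. A reinforced response at $x>\ell$ gives $y\ge\theta c_1f(x)/J(f)-\theta$. For small $\theta$, the mean of this bound under $J(\,\cdot\mid x>\ell)$ is
$$c_1S/W-\theta\ge c_1\epsilon/(2W).$$
Moreover $u\ge r/2$ on $x>\ell$. The function $\psi$ is convex, and $\psi(y)/y$ increases for $y>0$. Jensen's inequality therefore gives
$$V_f\ge\frac r2\,W\,\psi\Big(\frac{c_1\epsilon}{2W}\Big)\ge\frac r2\,T\,\psi\Big(\frac{c_1\epsilon}{2T}\Big).$$
This positive constant exceeds $C_2\ell^{-2}$ when $\theta$ is small. In every state, then,
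$$R_f-V_f\le z+C_2\ell^{-2}\big(\epsilon+1_{\{W>T\}}\big).$$

Apply Lemma 2(a), and let $\theta\to0$, $T\to\infty$ and $\epsilon\to0$. By (14),
$$\liminf_{\theta\to0}\ \ell^2(\Lambda-\lambda)\ge\tfrac12\Lambda\sigma^2\omega_1^2 .$$
Letting $\omega_1\uparrow\pi$ and $\gamma\uparrow\kappa$ gives the lower bound matching (13). Q.E.D.

## CHAPTER VI

### Applications

**(i) Condition (5) cannot be weakened by any constant factor.** Since $\lambda>\xi$, condition (5) holds automatically when $\alpha\sup u\le\xi$. Suppose instead that $\alpha r>\xi$. Take $F_0$ exponential, $F_1$ gamma, and $Z$ with a smooth unimodal density symmetric about $1$.

As $\rho\ge e^{-b}$, we can concentrate $Z$ enough that $\alpha r\rho>\xi$ and $1/\rho<1+\epsilon$, for any given $\epsilon>0$. By Theorem 3, the series diverges for every $\theta$ on a DRL schedule with height $r$ and a sufficiently large threshold. So the automatic range cannot be enlarged.

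Furthermore, $\alpha\sup u/\lambda\to1/\rho$ by Theorem 2. Norman's Theorem 5 therefore becomes false if (5) is replaced by
$$\alpha\sup u<(1+\epsilon)\lambda .$$
The total variation of $u$ in these examples is $r$, which can be arbitrarily small if $\xi$ is small. Without (5), then, small total variation gives no bound on $\mathcal E$ of the kind in his Theorem 6.

**(ii) Bird 9.** For the DRL data in his Fig. 2, Norman uses $\tau=6$ sec., $r=.4$, $\alpha=\frac12$, $F_1'(t)=4te^{-2t}$, $Z$ uniform on $[\frac56,\frac76]$, and $\xi\approx.8\times10^{-5}$. We allow any $\xi\le10^{-5}$ and any $F_0$ satisfying (A) with mean at most $101$ sec. This covers the range of 10 to 100 sec. that he takes for the difference of the two means.

On a DRL schedule the function $w=((e^bt/\tau)^\kappa-1)1_{\{t\ge\tau\}}$ satisfies $Lw\le\rho w-(1-\rho)$ for $t\ge\tau$. Hence (11) holds for this $w$ with $c=\alpha(1-\rho)$, and
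$$H_{\lambda_*}\le\frac{w}{\alpha(1-\rho)} .$$

Here we may take $e^b=6/5$, and $\operatorname{var}Z=1/108$. The binomial series gives $\rho\le EZ^{1/2}\le1-1/864$. The second derivative of $s^\kappa$ is at least $-9/25$ on $[\frac56,\frac76]$, so $\rho\ge1-1/600$. In particular $\lambda_*>\xi$ and $p_{\lambda_*}\ge.1996$.

The function $s^{1/2}\log s$ vanishes at $1$ and has second derivative $-\frac14s^{-3/2}\log s$. The values of this derivative at points symmetric about $1$ have a nonnegative sum. Hence $\varphi'(\frac12)\ge0$, so $\kappa\le\frac12$. It follows that
$$H_{\lambda_*}(t)\le1728\sqrt{t/5}\;1_{\{t\ge6\}} .$$
We use Jensen's inequality for $F_0$, and $\int_6^\infty(t/5)\,dF_1=17e^{-12}$ for $F_1$. Then (6) gives
$$q(\lambda_*)\le4.02\times10^{-5}\cdot1728\sqrt{101/5}+864\cdot17e^{-12}<.41 .$$

The model is thus condensed, and (7) gives $d>.29$. Whatever the learning rate, the series for $\mathcal E(0,t]$ diverges to $-\infty$ at every $t\ge6$. Under slow learning, more than 29 percent of the limiting IRT distribution belongs to a component of infinite mean that the series $N_\Lambda$ omits. The curve in his Fig. 2 comes from a first-order approximation in $\alpha$ and $\xi$, in which neither effect is visible.

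**(iii) Dependence of response rate on reward.** In his Appendix C, Norman asserts that lowering the reinforcement probability of a DRL schedule lowers the predicted response rate. If rate is measured by the reciprocal of the mean IRT, this can fail.

Keep the data of (ii), but reduce $r$ to a positive $r'<\xi/\alpha$. For $f(t)=t$ we then have $Af\le C+\alpha r'f$. Since $J(a)\ge\xi$, equation (2) gives
$$EJ_{n+1}(f)\le\big(1-\theta(\xi-\alpha r')\big)EJ_n(f)+C\theta .$$
The asymptotic mean IRT at $r'$ is therefore at most $C/(\xi-\alpha r')$ for all $\theta$. At $r=.4$ it tends to infinity as $\theta\to0$, by Theorem 4. A sufficiently slow learner thus responds faster on the poorer schedule.

## NOTES

¹ References to Norman's theorems, figures and appendices are to the 1964 report. His $\bar\theta$ is our $\theta\lambda$, and his covariance term $E(t)$ is our $\theta\,\Gamma(0,t]$.

² His proof gives a bound that is uniform over Borel sets. It requires $\theta_0>0$ and overlapping densities for $F_0$ and $F_1$, and uses no smoothness of $u$ or $L$.
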